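\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,framed}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Fc}{F_{\mathrm{cat}}}

\begin{document}

\sloppy

\centerline{\Large \bf One-Shot Quantum State Redistribution}
\centerline{\Large \bf without Borrowed Entanglement}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Quantum state redistribution asks Alice to hand the $C$ part of a pure state $\rho^{ABCR}$ to Bob, where $A$ and $B$ are their side information and $R$ is a reference. The one-shot protocol of [Berta, Christandl and Touchette (2016)] can borrow about $\frac12\log|C|$ ebits, which it returns at the end. We prove that such a loan is never needed when communication goes one way. In any finite-dimensional one-way protocol, for any task and over any channel, all the returned ebits can be replaced by $\lceil2\log(1/\delta)\rceil$ extra noiseless qubits, at a loss of at most $\delta$ in fidelity on a given input. The proof uses a Gaussian random map into a small space in place of a decoupling unitary. It follows that the known smooth entropy bounds hold without borrowing, and this gives a one-shot protocol that uses no entanglement at all. For protocols with a single noiseless message, we then determine the whole one-shot trade-off between qubits and ebits. The optimal fidelity equals the value of a semidefinite program up to $\delta$ and $O(\log(1/\delta))$ qubits, and up to a factor $27/4$ with no change in the resources. For independent and identical (iid) copies, this yields a single-letter formula for the strong converse exponent of such protocols at every pair of rates.
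\end{abstract}


\section{Introduction}

Suppose that Alice holds registers $A$ and $C$, that Bob holds a register $B$, and that an inaccessible reference $R$ purifies their state. Quantum state redistribution is the problem of moving $C$ to Bob while preserving $\rho^{ABCR}$. Two resources are counted: the number $q$ of qubits that Alice sends, and the net number $e$ of ebits that are consumed. For many iid copies, Luo and Devetak~\cite{LD09} and Devetak and Yard~\cite{DY08} showed that the achievable rates are exactly those with
\begin{align}\label{eq:iid}
q\geq\frac12 I(C;R|B)\quad\text{and}\quad q+e\geq H(C|B)\,.
\end{align}

The net count $e$ hides a third resource. The standard protocols~\cite{DY08,Opp08,YBW08} take in some ebits and give back others, and both numbers can be much larger than their difference. We call the ebits that are taken and given back \emph{borrowed}. In the iid limit they do no harm, because one block of copies can pass its ebits on to the next. This is the cancellation lemma of Devetak, Harrow and Winter~\cite{DHW08}.

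With a single copy there is no next block. Berta, Christandl and Touchette~\cite{BCT16} gave a one-shot protocol of error $O(\epsilon)$ with
\begin{align}\label{eq:bct}
q\leq\frac12\Big[H_{\max}^\epsilon(C|B)-H_{\min}^\epsilon(C|BR)\Big]\quad\text{and}\quad q+e\leq H_{\max}^\epsilon(C|B)\,,
\end{align}
up to terms $O(\log(1/\epsilon))$; see also Datta, Hsieh and Oppenheim~\cite{DHO16}. When $q$ and $e$ are small, this protocol borrows about $\frac12\log|C|$ ebits, so parties who have no entanglement cannot run it at the stated cost. Moreover, \eqref{eq:bct} does not match the one-shot converse bounds of~\cite{BCT16}.

Most later work lowered the communication by allowing more entanglement~\cite{ADJ17,AJW18,ABJNT21}. In particular, Anshu, Devabathini and Jain~\cite{ADJ17} characterized the cost under unlimited entanglement, by an optimization over ancillas of unbounded size. Anshu and Jain~\cite{AJ22} reduced the entanglement of such protocols to an amount that still grows with $\log|C|$. Borrowed ebits also occur in the hybrid protocols of~\cite{WNH20} and in exact state merging~\cite{YM19}, and a trade-off between the two resources for remote state preparation is studied in~\cite{KL26}.

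Our main result is a one-shot cancellation theorem (Theorem~\ref{th:cancel}). Consider any protocol in which Alice encodes, an arbitrary channel acts, and Bob decodes. For a given input and target state, the borrowed ebits can be removed at the price of
\begin{align}
\lceil 2\log(1/\delta)\rceil\ \text{noiseless qubits}\quad\text{and}\quad\text{a loss of at most $\delta$ in fidelity}\,,
\end{align}
however many they are. With no extra qubits, the fidelity falls by a factor of at most $27/8$. With $O(\log\log d+\log(1/\delta))$ extra qubits, one protocol serves all inputs of dimension $d$, as in Newman's theorem on shared randomness~\cite{New91}. Applied to~\eqref{eq:bct}, the theorem shows that state redistribution is possible \emph{without any entanglement} at the cost
\begin{align}\label{eq:unassisted}
\max\Big\{H_{\max}^\epsilon(C|B),\ \frac12\big[H_{\max}^\epsilon(C|B)-H_{\min}^\epsilon(C|BR)\big]\Big\}+O\big(\log(1/\epsilon)\big)\,.
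\end{align}

The same method closes the gap between achievability and converse for protocols with one noiseless message. Let $\Fc(q,e)$ be their optimal fidelity when any number of ebits may be borrowed, and $F(q,e)$ when none may. We give a semidefinite program $\omega(q,e)$ such that, for all integers $k\geq1$,
\begin{align}\label{eq:main}
F(q,e)\leq\Fc(q,e)\leq\omega(q,e)\leq\min\Big\{\frac{27}{4}F(q,e),\ F(q+3k,e)+2^{1-k}\Big\}\,.
\end{align}
This covers every entanglement budget, including zero. The optimal region can also be written with min-entropies like those in~\eqref{eq:bct}. The main difference is that the two smoothed states must be close to each other, but need not be close to $\rho$. From~\eqref{eq:main} we derive the exact strong converse exponent of one-message protocols at all rates $(q,e)$. Strong converse bounds were known from~\cite{BCT16,LWD16}. For exact exponents in the special case of decoupling see~\cite{LY24}, and for R\'enyi quantities in assisted state redistribution see~\cite{RQCMI26}.

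Our tools have several sources. The construction is related to Johnson--Lindenstrauss embeddings~\cite{JL84} and to Gaussian random codes~\cite{HSW08}. The four operator inequalities that we use, and the truncation argument that gives the constant $27/8$, come from the noncommutative Grothendieck inequality of Pisier and Haagerup~\cite{Pis78,Haa85,Pis12}. Regev and Vidick~\cite{RV15} used that inequality to show that maximally entangled states improve the bias of a quantum XOR game by at most a constant factor; see also~\cite{CJPP15}. What we add is that qubits and ebits set the aspect ratios of the random matrices, so that a few extra qubits make the loss arbitrarily small.

Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:sketch} presents the random construction and the cancellation theorem. The achievability bounds are in Section~\ref{sec:ach}. Section~\ref{sec:conv} contains the converse bounds, the exponent, and an example showing the role of the one-way hypothesis. Section~\ref{sec:concl} concludes.


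\section{Preliminaries}\label{sec:prel}

Throughout, Hilbert spaces have finite dimension, logarithms are binary, and identity factors are often omitted. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norms. A contraction is an operator of norm at most one. For a vector $\ket\psi$, not necessarily normalized, $\psi^A$ is the marginal of $\ket\psi\bra\psi$ on $A$. The fidelity is $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$, and fidelity $F$ means error $\sqrt{1-F^2}$. We put $\ket{\Phi_K}:=K^{-1/2}\sum_{k=1}^K\ket k\ket k$.

\subsection{Entropy Measures}

Let $D_{\max}(\rho\|\sigma):=\inf\{x:\rho\leq2^x\sigma\}$. The smooth entropies $H_{\min}^\epsilon$ and $H_{\max}^\epsilon$ are those of~\cite{BCT16}, with smoothing in purified distance. We use two standard facts~\cite{KRS09,TCR10}:
\begin{align}\label{eq:facts}
2^{H_{\max}(C|B)_\rho}=\max_{\sigma^B}F\big(\rho^{CB},I^C\otimes\sigma^B\big)^2\quad\text{and}\quad H_{\min}^\epsilon(C|BR)_\rho=-H_{\max}^\epsilon(C|A)_\rho\,.
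\end{align}
The maximum is over states, and the second identity is for pure $\rho^{ABCR}$.

\subsection{One-Way Protocols}

\begin{definition}[One-Way Protocol]\label{def:protocol}
Let $\N:A_1S_0\to B_0S_1$ be a channel. A one-way protocol $\Pi$ of size $(K,L,Q)$ over $\N$ consists of channels
\begin{align}
\mathcal E:A_0T_A^{in}\to A_1T_A^{out}M\quad\text{and}\quad\mathcal D:B_0T_B^{in}M\to B_1T_B^{out}\,,
\end{align}
where $|T_A^{in}|=|T_B^{in}|=K$, $|T_A^{out}|=|T_B^{out}|=L$ and $|M|=Q$. Its fidelity for an input state $\rho^{A_0S_0R}$ and a target state $\sigma^{B_1S_1R}$ is
\begin{align}
F_\Pi(\rho,\sigma):=F\Big(\mathcal D\circ\N\circ\mathcal E\big(\rho\otimes\Phi_K^{T_A^{in}T_B^{in}}\big),\ \sigma\otimes\Phi_L^{T_A^{out}T_B^{out}}\Big)\,.
\end{align}
The protocol sends $\log Q$ noiseless qubits, consumes $\log(K/L)$ ebits net, and borrows $\log\min\{K,L\}$ ebits.
\end{definition}

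The channel $\N$ describes all further resources, such as a noisy channel or free classical communication. The register $S_0$ contains Bob's input, and $S_1$ contains Alice's output. The states may be mixed.

A \emph{pair} of size $(K,L,Q)$ consists of operators $V:A_0T_A^{in}\to A_1T_A^{out}M$ and $W:B_0T_B^{in}M\to B_1T_B^{out}$. Its blocks are $V_{klm}:=\bra{l,m}V\ket k$ and $W_{klm}:=\bra lW\ket{k,m}$. For an operator $U:A_1S_0\to B_0S_1$ we define
\begin{align}
[V,W]_U:=\bra{\Phi_L}WUV\ket{\Phi_K}=\frac1{\sqrt{KL}}\sum_{k,l,m}W_{klm}UV_{klm}\,.
\end{align}
In the next lemma, the output spaces $A_1$ and $B_1$ are enlarged by environments $E_A$ and $E_B$, and $U$ is a Stinespring isometry of $\N$.

\begin{lemma}\label{lem:amplitude}
\textup{(a)} Let $V,W$ be Stinespring isometries of the encoder and decoder of $\Pi$. For all $\rho,\sigma$ there are purifications $\psi,\phi$ with $F_\Pi(\rho,\sigma)=\bra\phi[V,W]_U\ket\psi$.

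\textup{(b)} Every pair of contractions $V,W$ gives a protocol $\Pi$ of the same size such that $F_\Pi(\rho,\sigma)\geq|\bra\phi[V,W]_U\ket\psi|$ for all $\rho,\sigma$ and all purifications $\psi,\phi$.
\end{lemma}

\begin{proof}
Part (a) is Uhlmann's theorem, since every purification of $\sigma\otimes\Phi_L$ has the form $\phi\otimes\Phi_L$. For (b), extend $V$ to the isometry $V\oplus\big(\ket0\otimes\sqrt{I-V^\dagger V}\big)$. Here $\ket0$ is a fixed state of $A_1T_A^{out}M$, and the square root maps into a new direct summand of the environment. Extend $W$ in the same way. The new summands are orthogonal to $\phi$, so the overlap is unchanged, and an overlap of purifications is at most the fidelity.
\end{proof}


\section{Sketching Approach to State Redistribution}\label{sec:sketch}

The protocol of~\cite{BCT16} applies a random unitary to $C$ and cuts the result into three pieces. One is replaced by shared ebits, one becomes new ebits, and one is sent. Unitarity forces $KLQ=|C|$, and this is why ebits have to be borrowed. We instead use a Gaussian random linear map from $C$ to $\mathbb C^K\otimes\mathbb C^L\otimes\mathbb C^Q$, a \emph{sketch}, where $KLQ$ may be far smaller than $|C|$.

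A sketch is not a physical operation on $C$. However, Alice can read it as a map from $ACT_A^{in}$ to $AT_A^{out}M$, and she only needs it on the support of her state. Bob can read it as a map from $BCT_B^{out}$ to $BT_B^{in}M$, which he runs backwards, again only on the support of his state. We show that both maps are nearly isometric as soon as the ratios $QL/K$ and $QK/L$ are large enough. The size of $K$ and $L$ themselves plays no role. The following definition isolates what the argument needs.

\begin{definition}[Family]\label{def:family}
A $(\lambda,\mu)$-family is a finite list of operators $X_a:A_0\to A_1$ and $Y_a:B_0\to B_1$ with
\begin{align}\label{eq:family}
\sum_aX_a^\dagger X_a\leq I,\quad\sum_aX_aX_a^\dagger\leq\lambda I,\quad\sum_aY_aY_a^\dagger\leq I,\quad\sum_aY_a^\dagger Y_a\leq\mu I\,.
\end{align}
\end{definition}

For example, let $P^{AC}$ and $P^{BC}$ project onto the supports of $\rho^{AC}$ and $\rho^{BC}$. Then $X_c=\bra cP^{AC}$ and $Y_c=P^{BC}\ket c$ form a family with $\lambda=\|\Tr_CP^{AC}\|$ and $\mu=\|\Tr_CP^{BC}\|$, and $\sum_cX_c\otimes Y_c$ redistributes $\ket\rho$ exactly.

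Let $z_a$ be the column vector that lists the entries of $X_a$ and $Y_a^\dagger$, and call $\sum_az_az_a^\dagger$ the \emph{Gram matrix} of the list. The sums in~\eqref{eq:family}, and also $\sum_aY_aUX_a$, are linear in the Gram matrix. Every positive semidefinite matrix of the right size is the Gram matrix of a finite list. Hence optimizing over families is a semidefinite program with a compact feasible set.

\begin{lemma}\label{lem:blocks}
Let $(V,W)$ be a possibly random pair of size $(K,L,Q)$ such that $\E V^\dagger V$, $\E VV^\dagger$, $\E W^\dagger W$ and $\E WW^\dagger$ are all at most $I$. Then there is a $(QL/K,QK/L)$-family with $\sum_aY_aUX_a=\E[V,W]_U$ for all $U$.
\end{lemma}

\begin{proof}
Take $X_{klm}=V_{klm}/\sqrt K$ and $Y_{klm}=W_{klm}/\sqrt L$. The four sums in~\eqref{eq:family} are
\begin{align}
\frac1K\Tr_{T_A^{in}}V^\dagger V,\quad\frac1K\Tr_{T_A^{out}M}VV^\dagger,\quad\frac1L\Tr_{T_B^{out}}WW^\dagger,\quad\frac1L\Tr_{T_B^{in}M}W^\dagger W\,.
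\end{align}
Their expectations obey the required bounds. Now choose a list whose Gram matrix is the expected Gram matrix.
\end{proof}

The next theorem is an approximate converse to this lemma.

\begin{theorem}[Sketching Theorem]\label{th:sketch}
Let $(X_a,Y_a)$ be a $(\lambda,\mu)$-family, let $D\geq1$, and let $K,L,Q$ be positive integers with $QL/K\geq D\lambda$ and $QK/L\geq D\mu$.

\textup{(a)} There is a random pair of contractions $(V,W)$ of size $(K,L,Q)$ such that, for all $S_0,S_1$ and every contraction $U$,
\begin{align}
\Big\|\E[V,W]_U-\sum_aY_aUX_a\Big\|\leq\frac1{\sqrt D}\,.
\end{align}

\textup{(b)} For every $U$ and all vectors $\psi,\phi$, there is a pair of contractions of size $(K,L,Q)$ with
\begin{align}
\big|\bra\phi[V,W]_U\ket\psi\big|\geq\frac8{27}\Big|\sum_a\bra\phi Y_aUX_a\ket\psi\Big|\,.
\end{align}
\end{theorem}

\begin{proof}
Let $g_{aklm}$ be independent standard complex Gaussian variables. Define a pair $(G,G')$ by its blocks,
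\begin{align}\label{eq:G}
G_{klm}:=\frac1{\sqrt{LQ}}\sum_ag_{aklm}X_a\quad\text{and}\quad G'_{klm}:=\frac1{\sqrt{KQ}}\sum_a\overline{g_{aklm}}\,Y_a\,.
\end{align}
There are $KLQ$ blocks, and therefore
\begin{align}\label{eq:unbiased}
\E[G,G']_U=\sum_aY_aUX_a\,.
\end{align}
Lemma~\ref{lem:wick} (Appendix) applies to $G$ with $r=LQ$ and $c=K$. It also applies to $G'^\dagger$, with $Y_a^\dagger$ in place of $X_a$, $r=KQ$ and $c=L$. In the notation of that lemma, both cases have $\Sigma\leq I$ and $\kappa\Sigma'\leq I/D$.

We begin with (a). Put $\Delta:=G^\dagger G-\Sigma$. By Lemma~\ref{lem:wick},
\begin{align}
\E\Delta^2=\kappa\sum_aX_a^\dagger\Sigma'X_a\leq I/D\,.
\end{align}
Let $\Theta:=I+\Delta$, so that $\Theta\geq G^\dagger G$. Let $f(x):=\max\{1,x\}^{-1/2}$ and $V:=Gf(\Theta)$. Then $V^\dagger V\leq\Theta f(\Theta)^2\leq I$, and
\begin{align}
(G-V)^\dagger(G-V)\leq\Theta\big(I-f(\Theta)\big)^2=\big(\sqrt\Theta-I\big)_+^2\leq\frac14\Delta^2\,.
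\end{align}
The first inequality uses $G^\dagger G\leq\Theta$, and the last uses $\sqrt x-1\leq(x-1)/2$ for $x\geq1$. Thus $\E(G-V)^\dagger(G-V)\leq I/(4D)$. The same construction applied to $G'^\dagger$ gives a contraction $W^\dagger$ with $\E(G'-W)(G'-W)^\dagger\leq I/(4D)$. Now write
\begin{align}\label{eq:split}
[G,G']_U=[V,W]_U+[G-V,G']_U+[V,G'-W]_U\,.
\end{align}
For unit vectors $\psi,\phi$, the Cauchy--Schwarz inequality and $\E G'G'^\dagger\leq I$ give
\begin{align}
\big|\E\bra\phi[G-V,G']_U\ket\psi\big|^2\leq\E\big\|G'^\dagger\ket\phi\ket{\Phi_L}\big\|^2\cdot\E\big\|(G-V)\ket\psi\ket{\Phi_K}\big\|^2\leq\frac1{4D}\,.
\end{align}
The last term of~\eqref{eq:split} obeys the same bound, because $V$ is a contraction. Together with~\eqref{eq:unbiased}, this proves (a).

For (b), let $\nu$ be the maximum of $|\sum_a\bra\phi Y_aUX_a\ket\psi|$ over all $(QL/K,QK/L)$-families. Let $\nu'$ be the maximum of $|\bra\phi[V,W]_U\ket\psi|$ over pairs of contractions. It suffices to show $\nu'\geq\frac8{27}\nu$. Build $G,G'$ from a maximizing family. By Lemma~\ref{lem:wick},
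\begin{align}
\E G^\dagger G\leq I,\quad\E GG^\dagger\leq I,\quad\E(G^\dagger G)^2\leq2I,\quad\E(GG^\dagger)^2\leq2I\,,
\end{align}
and likewise for $G'$. Put $\theta:=\sqrt{9/8}$, and this time obtain $V,W$ from $G,G'$ by replacing each singular value $x$ by $\min\{x,\theta\}$. Then $V^\dagger V\leq G^\dagger G$ and $VV^\dagger\leq GG^\dagger$. Since $(x-\theta)_+\leq x^2/(4\theta)$, both $\E(G-V)^\dagger(G-V)$ and $\E(G-V)(G-V)^\dagger$ are at most $2I/(16\theta^2)=I/9$. The same holds for $G'-W$. So Lemma~\ref{lem:blocks} applies to the pairs $(3(G-V),G')$ and $(V,3(G'-W))$, while $V/\theta$ and $W/\theta$ are contractions. Taking expectations in~\eqref{eq:split} gives $\nu\leq\frac98\nu'+\frac13\nu+\frac13\nu$, as required.
\end{proof}

The parameters in Lemma~\ref{lem:blocks} depend on $K$ and $L$ only through $K/L$. We can therefore turn a protocol into a family and sketch that family at a different size.

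\begin{theorem}[One-Shot Cancellation Theorem]\label{th:cancel}
Let $\Pi$ be a one-way protocol of size $(K,L,Q)$ over $\N$, and let $K',L',D$ be positive integers with $K'/L'=K/L$.

\textup{(a)} For all $\rho,\sigma$ there is a one-way protocol $\Pi'$ of size $(K',L',DQ)$ over $\N$ with
\begin{align}
F_{\Pi'}(\rho,\sigma)\geq\max\Big\{F_\Pi(\rho,\sigma)-\frac1{\sqrt D},\ \frac8{27}F_\Pi(\rho,\sigma)\Big\}\,.
\end{align}

\textup{(b)} Let $d=|A_0||S_0|$ and $n=\lceil16D\log(2d)\rceil$. There is a single one-way protocol $\Pi'$ of size $(K',L',nDQ)$ over $\N$ with $F_{\Pi'}(\rho,\sigma)\geq F_\Pi(\rho,\sigma)-2/\sqrt D$ for all $R$, $\rho$ and $\sigma$.
\end{theorem}

When $K/L$ is a power of two, we can take $\min\{K',L'\}=1$, so that $\Pi'$ borrows nothing.\medskip

\begin{proof}
Apply Lemma~\ref{lem:blocks} to the Stinespring isometries of $\Pi$. This gives a $(QL/K,QK/L)$-family that does not depend on $\rho$ or $\sigma$. By Lemma~\ref{lem:amplitude}(a), $F_\Pi(\rho,\sigma)=\sum_a\bra\phi Y_aUX_a\ket\psi$ for suitable purifications. The size $(K',L',DQ)$ satisfies the hypothesis of Theorem~\ref{th:sketch}. By part (a) of that theorem, some realization $(V,W)$ has $\operatorname{Re}\bra\phi[V,W]_U\ket\psi\geq F_\Pi(\rho,\sigma)-D^{-1/2}$. By part (b), some pair has an overlap of modulus at least $\frac8{27}F_\Pi(\rho,\sigma)$. Lemma~\ref{lem:amplitude}(b) turns the better pair into the following protocol, which proves (a).

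\begin{framed}
\noindent\textbf{Sketched protocol $\Pi'$ for input $\rho$ using $\Phi_{K'}$}
\begin{enumerate}
\item Alice applies the isometric extension of $V$ to $A_0T_A^{in}$ and discards her environment.
\item She feeds $A_1$ into $\N$ and sends $M$, of dimension $DQ$, to Bob.
\item Bob applies the isometric extension of $W$ to $B_0T_B^{in}M$ and discards his environment.
\end{enumerate}
\end{framed}

For (b), draw $n$ independent pairs $(V_i,W_i)$ from Theorem~\ref{th:sketch}(a), and put $Z_i:=[V_i,W_i]_U-\E[V,W]_U$. These operators have domain $A_0S_0$, so their rank is at most $d$, and their norm is at most $2$. For $p=2+\log d$ we get $\|Z_i\|_p\leq2d^{1/p}\leq4$. By Lemma~\ref{lem:rx}, some sample satisfies
\begin{align}
\Big\|\frac1n\sum_iZ_i\Big\|\leq4\sqrt{\frac{\log(2d)}{n}}\leq\frac1{\sqrt D}\,.
\end{align}
Fix this sample. Alice chooses $i$ uniformly and includes it in her message, and the parties run the protocol of the $i$th pair. By concavity of the fidelity, $F_{\Pi'}(\rho,\sigma)\geq\frac1n\sum_i\operatorname{Re}\bra\phi[V_i,W_i]_U\ket\psi$. This is at least $F_\Pi(\rho,\sigma)-2/\sqrt D$, because operator norms are unchanged by tensoring with an identity.
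\end{proof}


\section{Achievability Bounds}\label{sec:ach}

From now on the only resources are qubits and ebits. That is, $S_0=B_0$, $S_1=A_1$, and $\N$ merely passes these two registers through. Then $YUX=X\otimes Y$.

\begin{definition}[One-Shot State Conversion and Redistribution]
Let $\psi^{A_0B_0R}$ and $\phi^{A_1B_1R}$ be pure states, and let $q\geq0$ and $e$ be integers. Then $\Fc(q,e)$ is the supremum of $F_\Pi(\psi,\phi)$ over one-way protocols with $Q=2^q$ and $K/L=2^e$. The supremum over those that also have $\min\{K,L\}=1$ is $F(q,e)$. Quantum state redistribution of $\rho^{ABCR}$ is the case $\psi=\phi=\rho$ with $A_0=AC$, $B_0=B$, $A_1=A$ and $B_1=BC$.
\end{definition}

Assistance by any other fixed pure state is covered as well, by including that state in $\psi$. We first remove the loan from~\eqref{eq:bct}.

\begin{theorem}[Achievability without Borrowed Entanglement]\label{th:entropic}
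Let $\rho^{ABCR}$ be pure and $0<\epsilon<1/16$. There is a one-way state redistribution protocol of error at most $16\epsilon$ that borrows no ebits and has
\begin{align}
q&\leq\frac12\Big[H_{\max}^\epsilon(C|B)_\rho-H_{\min}^\epsilon(C|BR)_\rho\Big]+8\log\frac1\epsilon+7\,,\label{eq:q}\\
e&\leq\frac12\Big[H_{\max}^\epsilon(C|B)_\rho+H_{\min}^\epsilon(C|BR)_\rho\Big]+1\,.\label{eq:e}
\end{align}
The same error is achievable with no shared entanglement at the cost~\eqref{eq:unassisted}, where the additive term is at most $8\log(1/\epsilon)+8$.
\end{theorem}

\begin{proof}
We use the achievability theorem of~\cite[Section 4]{BCT16} with $\epsilon_1=\epsilon_2=\epsilon$ and $\epsilon_3=\epsilon_4=\epsilon^2/3$. It gives a one-way protocol with ebits, of error $15\epsilon$, that satisfies~\eqref{eq:e} and satisfies~\eqref{eq:q} with the additive term $2\log(3/\epsilon^2)+2$. Apply Theorem~\ref{th:cancel}(a) with $\log D=\lceil4\log(1/\epsilon)\rceil$. The fidelity falls by at most $\epsilon^2$, so the squared error is at most $227\epsilon^2$. For the last claim, if $e>0$ then Alice prepares the $e$ ebits herself and sends Bob's halves with her message. If $e<0$, the parties discard the ebits that they generate.
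\end{proof}

An optimal protocol has one more freedom: it may leave a partially entangled state in the environments. We account for this by sorting the squared Schmidt coefficients of that state into levels $j=0,1,2,\dots$, where level $j$ holds those of order $2^{-j}$. Write
\begin{align}
u(X,Y):=\bra\phi X\otimes Y\ket\psi\,,
\end{align}
and call $|\sum_au(X_a,Y_a)|$ the \emph{value} of a list.

\begin{definition}[Trade-Off Program]
Let $\omega(q,e)$ be the supremum of $\operatorname{Re}\sum_{j,a}u(X_{ja},Y_{ja})$ over finitely supported probability distributions $(w_j)_{j\geq0}$ and finite lists of operators with
\begin{align}
\sum_{j,a}X_{ja}^\dagger X_{ja}&\leq I\,,&\sum_aX_{ja}X_{ja}^\dagger&\leq w_j2^{q-e+j+1}I\quad\text{for all }j\,,\label{eq:sdp1}\\
\sum_{j,a}2^jY_{ja}^\dagger Y_{ja}&\leq2^{q+e}I\,,&\sum_aY_{ja}Y_{ja}^\dagger&\leq w_jI\quad\text{for all }j\,.\label{eq:sdp2}
\end{align}
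\end{definition}

This is a semidefinite program in the $w_j$ and one Gram matrix per level, each of order $|A_0||A_1|+|B_0||B_1|$. By Cauchy--Schwarz, $\omega(q,e)\leq1$. Since $\|Y^\dagger\ket\phi\|^2\leq\Tr Y^\dagger Y$, the same inequality shows that the levels $j>J$ contribute at most $(|B_0|2^{q+e-J})^{1/2}$. Accuracy $\delta$ therefore needs only the levels up to $\lceil q+e+\log|B_0|+2\log(1/\delta)\rceil$.

\begin{theorem}[Achievability One-Shot Trade-Off]\label{th:ach}
For all pure states $\psi,\phi$ and all integers $q\geq0$, $e$ and $k\geq1$,
\begin{align}
F(q+3k,e)\geq\omega(q,e)-2^{1-k}\quad\text{and}\quad F(q,e)\geq\frac4{27}\,\omega(q,e)\,.
\end{align}
\end{theorem}

\begin{proof}
Take a feasible point with objective $v\geq0$, and omit the levels with $w_j=0$. Put $N:=2^k$, $m_j:=\lceil Nw_j2^j\rceil$ and
\begin{align}
\zeta:=\frac1N\sum_jm_j2^{-j}\leq1+\frac2N\,.
\end{align}
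Define a unit vector on $E_AE_B$ by
\begin{align}
\ket\gamma:=\sum_j\sum_{i=1}^{m_j}\big(2^jN\zeta\big)^{-1/2}\ket{j,i}\ket{j,i}\,,
\end{align}
and for $1\leq i\leq m_j$ define
\begin{align}
X'_{jai}:=m_j^{-1/2}X_{ja}\otimes\ket{j,i}^{E_A}\quad\text{and}\quad Y'_{jai}:=\big(N2^j/m_j\big)^{1/2}Y_{ja}\otimes\ket{j,i}^{E_B}\,.
\end{align}
The left constraints in~\eqref{eq:sdp1} and~\eqref{eq:sdp2} give $\sum X'^\dagger X'\leq I$ and $\sum Y'^\dagger Y'\leq N2^{q+e}I$. The sums $\sum X'X'^\dagger$ and $\sum Y'Y'^\dagger$ are block diagonal in $(j,i)$. By the right constraints and $m_j\geq Nw_j2^j$, their blocks have norm at most $2^{q-e+1}/N$ and $1$, respectively. So we have a $(2^{q-e+1}/N,\,N2^{q+e})$-family. For the target $\phi\otimes\gamma$, which purifies $\phi$, its value is
\begin{align}
\sum_{j,a}m_j\cdot\big(2^jN\zeta\big)^{-1/2}\,m_j^{-1/2}\,\big(N2^j/m_j\big)^{1/2}\,u(X_{ja},Y_{ja})=\zeta^{-1/2}\sum_{j,a}u(X_{ja},Y_{ja})
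\end{align}
in modulus, and this is at least $\zeta^{-1/2}v\geq v-1/N$.

Let $K/L=2^e$ with $\min\{K,L\}=1$. Theorem~\ref{th:sketch}(a) with $Q=2^{q+3k}$ and $D=2^{2k}$, followed by Lemma~\ref{lem:amplitude}(b), gives a protocol of fidelity at least $v-2^{-k}-2^{-k}$. This proves the first bound. For the second, take $N=2$ and divide each $Y'_{jai}$ by $\sqrt2$. The result is a $(2^{q-e},2^{q+e})$-family of value at least $v/2$, and Theorem~\ref{th:sketch}(b) applies with $Q=2^q$.
\end{proof}


\section{Converse Bounds}\label{sec:conv}

\subsection{Quantum Communication and Entanglement}

The following bound does not depend on the number of borrowed ebits. Together with Theorem~\ref{th:ach}, it proves~\eqref{eq:main}.

\begin{proposition}[Converse One-Shot Trade-Off]\label{prop:conv}
For all pure states $\psi,\phi$ and all integers $q\geq0$ and $e$, we have $\Fc(q,e)\leq\omega(q,e)$.
\end{proposition}

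\begin{proof}
Let $V,W$ be the Stinespring isometries of a protocol. As $\psi$ and $\phi$ are pure, its fidelity is $\bra\phi\bra\gamma[V,W]_U\ket\psi$ for a unit vector $\gamma$ on $E_AE_B$. Write $\ket\gamma=\sum_i\sqrt{p_i}\ket i\ket i$ with $p_i>0$, and set
\begin{align}
X_{iklm}:=K^{-1/2}\bra iV_{klm}\quad\text{and}\quad Y_{iklm}:=(p_i/L)^{1/2}\bra iW_{klm}\,.
\end{align}
The fidelity equals $\sum u(X_{iklm},Y_{iklm})$. The operators $V$, $W$, $\bra iV$ and $\bra iW$ are contractions. The calculation in Lemma~\ref{lem:blocks} therefore gives
\begin{align}
\sum_{i,k,l,m}X_{iklm}^\dagger X_{iklm}&\leq I\,,&\sum_{k,l,m}X_{iklm}X_{iklm}^\dagger&\leq2^{q-e}I\,,\\
\sum_{i,k,l,m}p_i^{-1}Y_{iklm}^\dagger Y_{iklm}&\leq2^{q+e}I\,,&\sum_{k,l,m}Y_{iklm}Y_{iklm}^\dagger&\leq p_iI\,.
\end{align}
Assign $i$ to level $j$ if $2^{-j-1}<p_i\leq2^{-j}$, and let $w_j$ be the sum of the $p_i$ in that level. Level $j$ has at most $w_j2^{j+1}$ members, and each has $2^j\leq p_i^{-1}$. Hence~\eqref{eq:sdp1} and~\eqref{eq:sdp2} hold.
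\end{proof}

\subsection{Comparison with Smooth Entropies}

For state redistribution, the optimal trade-off has the following entropic form.

\begin{corollary}[Entropic Form]\label{cor:entropic}
Let $\rho^{ABCR}$ be pure. Let $f(q,e)$ be the supremum of $|\langle\tau|\sigma\rangle|$ over registers $\hat C$ and $E$, states $\gamma^E$, and vectors $\sigma,\tau$ on $AEB\hat CR$ with
\begin{align}
D_{\max}\big(\sigma^{\hat CBR}\,\big\|\,I^{\hat C}\otimes\rho^{BR}\big)&\leq q-e\,,&\sigma^{BR}&\leq\rho^{BR}\,,\\
D_{\max}\big(\tau^{\hat CAER}\,\big\|\,I^{\hat C}\otimes\rho^{AR}\otimes\gamma^E\big)&\leq q+e\,,&\tau^{AER}&\leq\rho^{AR}\otimes\gamma^E\,.
\end{align}
Then $\Fc(q,e)\leq f(q,e)\leq F(q+2k,e)+2^{-k}$ for all integers $q\geq0$, $e$ and $k\geq0$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:dictionary}, $f(q,e)$ is the supremum of the values of $(2^{q-e},2^{q+e})$-families for targets $\rho\otimes\gamma^{E_AE_B}$ with $\gamma$ pure and $E_A=E$. The first inequality follows from Lemmas~\ref{lem:amplitude}(a) and~\ref{lem:blocks}. The second follows from Theorem~\ref{th:sketch}(a) with $D=2^{2k}$ and Lemma~\ref{lem:amplitude}(b).
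\end{proof}

Suppose that we take $E$ trivial and $\hat C=C$, and require both $\sigma$ and $\tau$ to be close to $\rho$. The two divergences then become the partially smoothed versions~\cite{ABJT20} of $-H_{\min}^\epsilon(C|BR)$ and $H_{\max}^\epsilon(C|B)$, the entropies in~\eqref{eq:bct}.

This restriction can cost almost $\log|C|$ qubits. Our example uses a shift, as in embezzlement~\cite{vDH03,LTW13}. Let $R=R_1\cdots R_N$ with $|R_i|=|C|=d$, and let
\begin{align}
A=\bigoplus_{k=0}^{N-1}(\mathbb C^d)^{\otimes(N-k-1)},\quad B=\bigoplus_{k=0}^{N-1}(\mathbb C^d)^{\otimes k},\quad\ket\rho=\frac1{\sqrt N}\sum_{k=0}^{N-1}\ket{\rho_k}\,.
\end{align}
The vector $\rho_k$ lies in the $k$th summands of $A$ and $B$. In it, $R_1\cdots R_k$ is maximally entangled with $B$, $R_{k+1}$ with $C$, and the rest of $R$ with $A$. Then $\rho^{BC}=\rho^B\otimes I/d$ and $\rho^{AC}=\rho^A\otimes I/d$. By~\eqref{eq:facts}, both right-hand sides in~\eqref{eq:bct} are at least $\log d+\log(1-\epsilon^2)$. However, for $k\geq1$, Alice can absorb $C$ into $A$ while Bob renames his last factor $C$. This maps $\rho_k$ to $\rho_{k-1}$ with $C$ on Bob's side. Hence $F(0,0)\geq1-1/N$ for every $d$.

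\subsection{Strong Converse Exponent}

Fix a pure state $\rho^{ABCR}$, and let $u(X,Y)=\bra\rho X\otimes Y\ket\rho$ for $X:AC\to A$ and $Y:B\to BC$. For a list $X=(X_a)$ and $0<s<1$, put
\begin{align}
\langle X\rangle_s:=\max_{\alpha,\beta}\sum_a\Tr\big[\beta^sX_a\alpha^{1-s}X_a^\dagger\big]\,,
\end{align}
where $\alpha$ and $\beta$ are states on the input and output spaces. For $0<s,t<1$ define the single-copy quantity
\begin{align}
\Lambda_{s,t}:=\sup\Big\{\Big|\sum_au(X_a,Y_a)\Big|\ :\ \langle X\rangle_s\leq1,\ \langle Y^\dagger\rangle_t\leq1\Big\}\,.
\end{align}
It is positive and finite, and it is the value of a convex program in one Gram matrix.

\begin{theorem}[Strong Converse Exponent]\label{th:exponent}
Let $q\geq0$ and $e$ be real. Let $F_n$ be either $F(\lfloor nq\rfloor,\lfloor ne\rfloor)$ or $\Fc(\lfloor nq\rfloor,\lfloor ne\rfloor)$ for one-way redistribution of $\rho^{\otimes n}$. Then
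\begin{align}
\lim_{n\to\infty}-\frac1n\log F_n^2=\sup_{0<s<t<1}\Big\{-2\log\Lambda_{s,t}-s(q-e)-t(q+e)\Big\}\,.
\end{align}
\end{theorem}

\begin{proof}
Let $\nu_n(\lambda,\mu)\in(0,1]$ be the largest value of a $(\lambda,\mu)$-family for $n$ copies. It is nondecreasing in both arguments. Tensor products and rescaling of families give
\begin{align}\label{eq:nu}
\nu_{n+m}(\lambda\lambda',\mu\mu')\geq\nu_n(\lambda,\mu)\,\nu_m(\lambda',\mu')\quad\text{and}\quad\nu_n(c\lambda,c'\mu)\geq\sqrt{cc'}\,\nu_n(\lambda,\mu)
\end{align}
for $0<c,c'\leq1$. Put $x_0:=q-e$ and $y_0:=q+e$. There is a universal constant $c_0$ with
\begin{align}\label{eq:sandwich}
\frac1{c_0}\sup_{j\geq0}\nu_n\big(2^{nx_0+j},2^{ny_0-j}\big)\leq F_n\leq c_0\sum_{j\geq0}\nu_n\big(2^{nx_0+j},2^{ny_0-j}\big)\,.
\end{align}
Both inequalities come from~\eqref{eq:main}. For the first we use a single level of the program, and for the second we bound each level separately. Rounding costs only a constant factor, by~\eqref{eq:nu}.

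Lemma~\ref{lem:factor} gives $\nu_n(\lambda,\mu)\leq\Lambda_{s,t}^n\lambda^{s/2}\mu^{t/2}$. For $s<t$, the sum in~\eqref{eq:sandwich} is then bounded by a convergent geometric series, and
\begin{align}\label{eq:upper}
\limsup_{n\to\infty}\frac1n\log F_n^2\leq2\log\Lambda_{s,t}+sx_0+ty_0\,.
\end{align}

For the other direction, define
\begin{align}
h(x,y):=\sup_{z\geq0}\,\sup_{n\geq1}\,\frac2n\log\nu_n\big(2^{n(x+z)},2^{n(y-z)}\big)\,.
\end{align}
By~\eqref{eq:nu} and Fekete's lemma, the supremum over $n$ is a limit. Taking $j=\lfloor nz\rfloor$ in~\eqref{eq:sandwich} thus gives $\liminf_n\frac1n\log F_n^2\geq h(x_0,y_0)$. The function $h$ is finite and nondecreasing, and it is midpoint concave by~\eqref{eq:nu}. Hence it is concave. For $z\geq0$ we have
\begin{align}
h(x+z,y)\geq h(x,y),\quad h(x-z,y+z)\geq h(x,y),\quad h(x,y-z)\geq h(x,y)-z\,.
\end{align}
So any supergradient $(s_0,t_0)$ of $h$ at $(x_0,y_0)$ satisfies $0\leq s_0\leq t_0\leq1$. Let $h^*(s,t):=\sup_{x,y}\{h(x,y)-sx-ty\}$. This function is convex, and it is finite for $0<s<t<1$ by Lemma~\ref{lem:factor}. Therefore
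\begin{align}\label{eq:legendre}
h(x_0,y_0)=h^*(s_0,t_0)+s_0x_0+t_0y_0\geq\inf_{0<s<t<1}\big\{h^*(s,t)+sx_0+ty_0\big\}\,,
\end{align}
where the inequality follows by approaching $(s_0,t_0)$ along a segment from an interior point.

It remains to prove $h^*(s,t)\geq2\log\Lambda_{s,t}$. Take a single-copy list of value $v>0$ with $\langle X\rangle_s<1$ and $\langle Y^\dagger\rangle_t<1$. Let $\alpha,\beta$ be the operators that Lemma~\ref{lem:schur} provides for $X$. The inequalities of that lemma pass to tensor powers. Let $P$ and $P'$ be spectral projectors of $\alpha^{\otimes n}$ and $\beta^{\otimes n}$, with eigenvalues $\xi$ and $\xi'$, and put $\lambda:=\xi'/\xi$. The operators $\tilde X_{\mathbf a}:=P'(X_{a_1}\otimes\cdots\otimes X_{a_n})P$ then satisfy
\begin{align}
\sum_{\mathbf a}\tilde X_{\mathbf a}^\dagger\tilde X_{\mathbf a}\leq\lambda^{-s}I\quad\text{and}\quad\sum_{\mathbf a}\tilde X_{\mathbf a}\tilde X_{\mathbf a}^\dagger\leq\lambda^{1-s}I\,.
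\end{align}
Treat $Y^\dagger$ in the same way, with $t$ and $\mu$ in place of $s$ and $\lambda$. Then $(\lambda^{s/2}\tilde X_{\mathbf a},\mu^{t/2}\tilde Y_{\mathbf a})$ is a $(\lambda,\mu)$-family. There are only polynomially many choices of the four projectors, and summing over them restores the tensor power list, of value $v^n$. So some choice gives
\begin{align}
\nu_n(\lambda,\mu)\geq\lambda^{s/2}\mu^{t/2}\,v^n/\mathrm{poly}(n)\,.
\end{align}
Taking $x=\frac1n\log\lambda$ and $y=\frac1n\log\mu$ shows $h^*(s,t)\geq2\log v-O(n^{-1}\log n)$. Let $n\to\infty$ and then $v\to\Lambda_{s,t}$. Now~\eqref{eq:upper} and~\eqref{eq:legendre} match.
\end{proof}

\subsection{Interactive Communication}

Theorem~\ref{th:cancel} has no analogue for two-message protocols if the number of messages must be kept.

\begin{proposition}[Borrowing Helps with Feedback]
For every even $n$ there is a pure state conversion that can be performed exactly with $n/2$ borrowed ebits and one message of $n/2$ qubits in each direction. In every protocol for it with two consecutive messages, no shared entanglement and fidelity $F$, the first message has at least $n+2\log F$ qubits.
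\end{proposition}

\begin{proof}
Each party holds $n$ qubits that are maximally entangled with the reference. The task is to apply $\ket{x,y}\mapsto(-1)^{x\cdot y}\ket{x,y}$. Alice coherently encodes $x$ into the ebits by superdense coding and sends her halves. Bob applies the phase in the Bell basis and sends them back. Alice undoes her encoding, which restores the ebits.

For the lower bound, we may assume by symmetry that Alice speaks first, with a message of dimension $Q$. Measure her reference in the computational basis, with outcome $x$. Measure Bob's reference and Bob's output in the Hadamard basis, with outcomes $z$ and $z'$. In the target state $z\oplus z'=x$ always holds, so in the protocol it holds with probability at least $F^2$. The references can be measured before the protocol starts. Given $z$, Bob's outcome depends on the uniform string $x$ only through the first message. So the probability is at most $Q/2^n$.
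\end{proof}


\section{Conclusion}\label{sec:concl}

In a one-way protocol, any number of borrowed ebits can be replaced by $O(\log(1/\delta))$ qubits, at a loss $\delta$ in fidelity on a given input. The net entanglement cost is thus, up to this overhead, the amount that the parties need to hold, even for a single copy. For state redistribution with one message, the same construction gives matching one-shot bounds on the two resources, and the exact strong converse exponent.

The scope of these results is limited in three ways. First, the cancellation theorem concerns maximally entangled catalysts. It cannot hold for all catalysts, since embezzling states~\cite{vDH03} produce arbitrarily many ebits at small error. Second, we make no claim about protocols with an unrestricted number of messages. Third, we have not tried to optimize the overhead in $\delta$, and it is too large to determine the exponent of the error inside the region~\eqref{eq:iid}. It would be interesting to find the optimal overhead, and to know when the sketched protocol can be implemented efficiently.


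\appendix

\section{Miscellaneous Lemmas}

\begin{lemma}\label{lem:wick}
Let $g_a$ be independent $r\times c$ matrices with independent standard complex Gaussian entries. Put $G:=r^{-1/2}\sum_aX_a\otimes g_a$, $\kappa:=c/r$, $\Sigma:=\sum_aX_a^\dagger X_a$ and $\Sigma':=\sum_aX_aX_a^\dagger$. Then
\begin{align}
\E G^\dagger G&=\Sigma\,,&\E(G^\dagger G)^2&=\Sigma^2+\kappa\sum_aX_a^\dagger\Sigma'X_a\,,\\
\E GG^\dagger&=\kappa\Sigma'\,,&\E(GG^\dagger)^2&=\kappa^2\Sigma'^2+\kappa\sum_aX_a\Sigma X_a^\dagger\,.
\end{align}
\end{lemma}

\begin{proof}
We have $\E g_a^\dagger g_b=r\delta_{ab}I$, and Wick's formula gives
\begin{align}
\E\,g_a^\dagger g_bg_{a'}^\dagger g_{b'}=\big(r^2\delta_{ab}\delta_{a'b'}+rc\,\delta_{ab'}\delta_{ba'}\big)I\,.
\end{align}
This yields the first line. The second follows by exchanging $g_a$ with $g_a^\dagger$ and $r$ with $c$ in these two formulas.
\end{proof}

The next bound is obtained by iterating the martingale inequality of Ricard and Xu~\cite{RX16}.

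\begin{lemma}\label{lem:rx}
Let $p\geq2$, and let $Z_1,\dots,Z_n$ be independent bounded random matrices of mean zero. Then
\begin{align}
\Big(\E\Big\|\sum_iZ_i\Big\|_p^p\Big)^{2/p}\leq(p-1)\sum_i\big(\E\|Z_i\|_p^p\big)^{2/p}\,.
\end{align}
\end{lemma}

Families can be translated into conditions on states as follows.

\begin{lemma}\label{lem:dictionary}
For pure states $\psi^{A_0B_0R}$ and $\phi^{A_1B_1R}$, a $(\lambda,\mu)$-family of value $v$ exists if and only if there are a register $\hat C$ and vectors $\sigma,\tau$ on $A_1B_0\hat CR$ with $|\langle\tau|\sigma\rangle|=v$ and
\begin{align}
\sigma^{B_0R}\leq\psi^{B_0R},\quad\sigma^{\hat CB_0R}\leq\lambda I\otimes\psi^{B_0R},\quad\tau^{A_1R}\leq\phi^{A_1R},\quad\tau^{\hat CA_1R}\leq\mu I\otimes\phi^{A_1R}\,.
\end{align}
\end{lemma}

\begin{proof}
We may assume that the $X_a$ vanish off the support of $\psi^{A_0}$, since projecting them preserves both~\eqref{eq:family} and the value. Such lists correspond, by $\ket\sigma=\sum_aX_a\ket\psi\ket a^{\hat C}$, to all vectors whose marginal on $B_0R$ is supported within that of $\psi$. In Schmidt bases, write $\ket\psi=(\psi^{B_0R})^{1/2}\ket\Omega$ with $\ket\Omega=\sum_i\ket i^{A_0}\ket i^{B_0R}$, and put $\ket\chi:=\sum_aX_a\ket\Omega\ket a$. The conditions on $\sigma$ become $\|\chi^{B_0R}\|\leq1$ and $\|\chi^{\hat CB_0R}\|\leq\lambda$. Now $\chi^{B_0R}$ is the transpose of $\sum_aX_a^\dagger X_a$, and $\chi^{\hat CB_0R}$ has the same norm as $\chi^{A_1}=\sum_aX_aX_a^\dagger$. The same argument applies to $\ket\tau=\sum_aY_a^\dagger\ket\phi\ket a$. Finally, $\langle\tau|\sigma\rangle=\sum_au(X_a,Y_a)$.
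\end{proof}

The next proof is the usual factorization argument for Grothendieck-type inequalities~\cite{Pis12,Xu06}.

\begin{lemma}\label{lem:factor}
For $0<s,t<1$, every $(\lambda,\mu)$-family for $\rho^{\otimes n}$ has value at most $\Lambda_{s,t}^n\lambda^{s/2}\mu^{t/2}$.
\end{lemma}

\begin{proof}
For states $\alpha,\beta,\alpha',\beta'$, define Hilbert seminorms by $|X|^2:=\Tr[\beta^sX\alpha^{1-s}X^\dagger]$ and $|Y|^2:=\Tr[\beta'^{\,t}Y^\dagger\alpha'^{\,1-t}Y]$. Consider
\begin{align}
\Lambda_{s,t}\sum_a\big(|X_a|^2+|Y_a|^2\big)-2\operatorname{Re}\sum_au(X_a,Y_a)\,.
\end{align}
For every list, the maximum of this expression over the four states is nonnegative, by the definition of $\Lambda_{s,t}$. The expression is linear in the Gram matrix, which we normalize to trace one. It is continuous in the states, and jointly concave in them by Lieb's theorem~\cite{Lie73}. By the minimax theorem, one choice of states makes it nonnegative for all lists. Rescaling a list of length one then gives $|u(X,Y)|\leq\Lambda_{s,t}|X||Y|$.

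Norms of bilinear forms on Hilbert spaces multiply under tensor products. Hence $|u^{\otimes n}(X,Y)|\leq\Lambda_{s,t}^n|X||Y|$, where the seminorms now use the $n$th tensor powers of the states. For a $(\lambda,\mu)$-family, H\"older's inequality in the eigenbases of $\alpha^{\otimes n}$ and $\beta^{\otimes n}$ gives
\begin{align}
\sum_a|X_a|^2\leq\Big(\sum_a\Tr\big[\alpha^{\otimes n}X_a^\dagger X_a\big]\Big)^{1-s}\Big(\sum_a\Tr\big[\beta^{\otimes n}X_aX_a^\dagger\big]\Big)^s\leq\lambda^s\,.
\end{align}
Likewise $\sum_a|Y_a|^2\leq\mu^t$, and Cauchy--Schwarz completes the proof.
\end{proof}

The last lemma is a matrix version of the converse to Schur's test.

\begin{lemma}\label{lem:schur}
If $0<s<1$ and $\langle X\rangle_s<1$, then there are positive definite $\alpha,\beta$ with
\begin{align}
\sum_aX_a\alpha^{1-s}X_a^\dagger\leq\beta^{1-s}\quad\text{and}\quad\sum_aX_a^\dagger\beta^sX_a\leq\alpha^s\,.
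\end{align}
\end{lemma}

\begin{proof}
Let $\mathcal T(Z):=\sum_aX_aZX_a^\dagger+\eta\Tr[Z]I$. Choose $\eta>0$ so small that the maximum $c$ of $\Tr[\beta^s\mathcal T(\alpha^{1-s})]$ over states is at most one, and let $\alpha,\beta$ attain it. The equality condition in H\"older's inequality, applied to each state in turn, gives $\mathcal T(\alpha^{1-s})=c\beta^{1-s}$ and $\mathcal T^\dagger(\beta^s)=c\alpha^s$. Both left-hand sides are positive definite. Dropping the terms with $\eta$ gives the claim.
\end{proof}


\end{document}
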